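# Generalized Differentials of Lipschitz Mappings and Complementation in the Bidual

Claude

*Autonomous unpublished manuscript*

We study which Banach spaces $F$ can be the range of a differential calculus for all Lipschitz mappings. We prove that the continuous linear mappings from $E$ into $F$ are complemented among the Lipschitz ones, for every Banach space $E$, if and only if $F$ is complemented in its bidual, and that the projection constants are the same. We also show that the chain rule alone, even for a set-valued differential, forces this complementation. This converse of the Lindenstrauss–Pełczyński linearization theorem is obtained for every $F$ under a square principle, which holds if $0^\sharp$ does not exist. It is obtained with no additional axiom for several classes, including separable spaces with the bounded approximation property and separable Banach lattices.

## INTRODUCTION

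Clarke's generalized gradient [4] attaches a nonempty set of linear functionals to every locally Lipschitz real function on a Banach space. It is useful because it obeys rules for sums and compositions. Thibault [20] extended these rules to functions with values in an order complete vector lattice. Since differentiability almost everywhere is not available on a nonseparable domain, he worked with strictly compactly lipschitzian mappings and, more generally, with mappings satisfying tangential conditions. Páles and Zeidan [15, 16] later treated all Lipschitz mappings, either by restricting the range to suitable dual spaces or by letting the differential act between the duals.

These works leave a basic question. For which spaces $F$ is there *any* differential, consisting of linear mappings into $F$ itself, which obeys the rules for all Lipschitz mappings?

A sufficient condition goes back to Lindenstrauss [13] and Pełczyński [17] (see [2, Chapter 7]). Denote by $\operatorname{Lip}_0(E,F)$ the space of Lipschitz mappings vanishing at zero, normed by the Lipschitz constant. If $F$ is complemented in $F^{**}$, averaging of difference quotients gives two properties.

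**(S)** For every Banach space $E$ there is a continuous linear projection from $\operatorname{Lip}_0(E,F)$ onto $L(E,F)$.

**(C)** If a Lipschitz mapping from a Banach space $E$ into $F$ is linear on a closed subspace $E_0$, then it agrees on $E_0$ with an element of $L(E,F)$.

Property (S) says that a differential can be chosen so that the sum rule is an equality. Property (C) follows from the weakest case of the composition rule.

Karn and Mandal [12, Question 1.1] ask whether $L(E,F)$ is complemented in $\operatorname{Lip}_0(E,F)$, and prove that it is when $F$ is a dual. For separable $E$ the answer is positive for every $F$, by the lifting theorem of Godefroy and Kalton [7]. Particular spaces are known to fail (C), such as $c_0$ [1, 13] and the kernels of certain quotient mappings on Lipschitz-free spaces [7]. Complementation in the bidual has been characterized through vector-valued invariant means [3, 8, 11]. Neither (S) nor (C), however, assumes that the linear mapping comes from a mean, and (C) assumes no relation between the linear mappings attached to different functions.

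Our purpose is to prove converses. Section 1 reduces them to the construction of generalized limits and gives a counting lemma on trees. Section 2 recalls the averaging method and derives from it a calculus for ranges complemented in their bidual.

In Section 3 we prove, for every Banach space, that (S) is equivalent to complementation in the bidual, with the same constant.

In Section 4 we prove that (C), and hence the existence of a calculus, is equivalent to that complementation in each of the following cases:

- $F^{**}$ has density less than $\aleph_\omega$;
- $F$ has the bounded approximation property and density less than $\aleph_\omega$;
- $F$ is a Banach lattice containing no copy of $\ell_\infty$;
- $F$ is arbitrary and the principle $\square(\lambda)$ holds for one sufficiently large regular cardinal $\lambda$.

The last case covers all Banach spaces if $0^\sharp$ does not exist, so a counterexample would require large cardinals. We do not know whether the general equivalence for (C) can be proved in ZFC alone.

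In Section 5 we show that a separable space with the bounded approximation property which is not complemented in its bidual is an uncomplemented nonexpansive retract of some Banach space.

## 1. LIMITS ALONG DIRECTED SETS

All spaces are real, and $F$ is a nonzero Banach space, regarded as a subspace of $F^{**}$. A cardinal is identified with the ordered set of smaller ordinals. We write $\operatorname{Fin}(\kappa)$ for the set of finite subsets of $\kappa$, directed by inclusion. Elements of $F$ are identified with constant functions in $\ell_\infty(I,F)$.

**1.1. Definition.** A *limit along* a directed set $I$ is a continuous linear mapping $\Lambda:\ell_\infty(I,F)\to F$ such that $\Lambda x=y$ whenever $x(i)=y$ for all sufficiently large $i$.

Such a mapping satisfies $\|\Lambda x\|\le\|\Lambda\|\limsup_i\|x(i)\|$. In particular it sends a bounded convergent net to its limit.

*Remark.* For $I=\operatorname{Fin}(\kappa)$ it suffices to check that $\Lambda$ fixes the constants and vanishes on each space
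$$K_\xi=\{x\mid x(A)=0\text{ whenever }\xi\in A\},\qquad \xi<\kappa. \tag{1}$$
Indeed, suppose $x$ vanishes on the supersets of $\{\xi_1,\dots,\xi_n\}$. Splitting $x$ according to the first $\xi_j$ missing from $A$ shows that $x\in K_{\xi_1}+\dots+K_{\xi_n}$.

The arguments of the next proposition are known; see [3, 8, 11] for (i) and [6, Theorem 4.2.5] for the separable case of (ii).

**1.2. Proposition.** *Let $\kappa$ be infinite and let $\Lambda$ be a limit along $\operatorname{Fin}(\kappa)$.*

(i) *If $\operatorname{dens}F^{**}\le\kappa$, there is a projection from $F^{**}$ onto $F$ of norm at most $\|\Lambda\|$.*

(ii) *If $\operatorname{dens}F\le\kappa$ and $F$ has the bounded approximation property, then $F$ is complemented in $F^{**}$.*

*Proof.* (i) Take a dense family $(z_\xi)_{\xi<\kappa}$ in $F^{**}$ containing a dense subset of $F$. Let $Z_A$ be the span of $\{z_\xi\mid\xi\in A\}$. The principle of local reflexivity gives a linear mapping $S_A:Z_A\to F$ of norm at most $1+2^{-|A|}$ which is the identity on $Z_A\cap F$.

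For $z\in\bigcup_A Z_A$ put $x_z(A)=S_Az$ if $z\in Z_A$, and $x_z(A)=0$ otherwise. The mapping $z\mapsto\Lambda x_z$ is linear, has norm at most $\|\Lambda\|$, and fixes a dense subset of $F$. Extend it by continuity.

(ii) Take a dense family $(y_\xi)_{\xi<\kappa}$ in $F$ and uniformly bounded finite rank operators $R_A$ on $F$ with $\|R_Ay_\xi-y_\xi\|\le2^{-|A|}$ for $\xi\in A$. Then $z\mapsto\Lambda((R_A^{**}z)_A)$ is a projection onto $F$. ∎

**1.3. Definitions.** Let $\kappa$ be an infinite cardinal, $\Gamma$ a set and $B=\Gamma^\kappa$. For distinct $b,c\in B$, let $\Delta(b,c)$ be the first ordinal at which they differ. For distinct $b,b',c$ we have
$$\Delta(b,b')\ge\min\{\Delta(b,c),\Delta(b',c)\}. \tag{2}$$
A *$\xi$-fork* is a finite subset $\Phi$ of $B$ such that $\Delta(b,c)=\xi$ for all distinct $b,c\in\Phi$.

The following lemma turns bounds on sums into exact vanishing. Counting arguments on trees play a similar part in module theory; see [19].

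**1.4. Lemma.** *Let $K_\xi$, $\xi<\kappa$, be subsets of a set $W$, and suppose $|\Gamma|>|W\times F\times\mathbb N|$. Let $T_b:W\to F$, $b\in B$, be mappings such that*
$$\sup\Big\{\Big\|\sum_{b\in\Phi}T_bx\Big\|\ \Big|\ \Phi\text{ is a }\xi\text{-fork}\Big\}<\infty$$
*for every $\xi<\kappa$ and $x\in K_\xi$. Then some $T_b$ vanishes on all the sets $K_\xi$.*

*Proof.* Fix $\xi<\kappa$ and $s\in\Gamma^\xi$. Call $\gamma\in\Gamma$ *forbidden at $s$* if there are $b\in B$ and $x\in K_\xi$ with
$$b|_\xi=s,\qquad b(\xi)=\gamma,\qquad y:=T_bx\ne0.$$
A given pair $(x,y)$ can arise from only finitely many $\gamma$, because $n$ different values of $\gamma$ yield a $\xi$-fork on which the sum is $ny$. Hence not every $\gamma$ is forbidden at $s$.

Define $b$ by transfinite recursion, choosing for $b(\xi)$ an element which is not forbidden at $b|_\xi$. This $b$ has the required property. ∎

## 2. GENERALIZED DIFFERENTIAL

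Let $f$ be Lipschitz near a point $\bar x$ of a Banach space $E$. As in [20], put
$$q_f(t,x;v)=t^{-1}[f(x+tv)-f(x)].$$
We call $f$ *strictly differentiable* at $\bar x$ if there is a continuous linear mapping $\nabla f(\bar x)$ such that, for every $v$, the quotient $q_f(t,x;v)$ tends to $\nabla f(\bar x)v$ as $t\downarrow0$ and $x\to\bar x$.

**2.1. Definition.** A *calculus with values in $F$* assigns a nonempty bounded convex set $Jf(\bar x)\subset L(E,F)$ to every Banach space $E$, every $\bar x\in E$ and every $F$-valued mapping $f$ which is Lipschitz near $\bar x$, subject to the following rules:

(a) $Jf(\bar x)=\{\nabla f(\bar x)\}$ if $f$ is strictly differentiable at $\bar x$;

(b) $J(f_1+f_2)(\bar x)\subset Jf_1(\bar x)+Jf_2(\bar x)$;

(c) $J(f\circ g)(\bar z)\subset Jf(g(\bar z))\circ\nabla g(\bar z)$ if $g$ is Lipschitz near $\bar z$ and strictly differentiable at $\bar z$.

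Rules (b) and (c) are the formulas of Propositions 3.9 and 4.4 of [20]. The next proposition is a local form of the Lindenstrauss–Pełczyński argument; compare [15, 16].

**2.2. Proposition.** *If $P$ is a continuous projection from $F^{**}$ onto $F$, there is a calculus with values in $F$, and* (S) *holds with projections of norm at most $\|P\|$.*

*Proof.* On $\Omega=(0,1]\times E$ put $\tau_w(t,x)=(t,x+tw)$. Call a linear functional $\nu$ on $\ell_\infty(\Omega)$ a *mean at $\bar x$* if
$$\nu(\varphi)\le\limsup_{t\downarrow0,\ x\to\bar x}\varphi(t,x)\quad\text{for all }\varphi.$$
Such means exist by the Hahn–Banach theorem and depend only on the germ of $\varphi$ at $(0,\bar x)$. Let $\mathfrak m$ be an invariant mean on the abelian group $E$. Then
$$\tilde\nu(\varphi)=\mathfrak m\big(w\mapsto\nu(\varphi\circ\tau_w)\big)$$
is a mean at $\bar x$ which is *invariant*, that is, unchanged by every $\tau_w$. For a bounded $F$-valued germ $q$ define $\nu(q)\in F^{**}$ by $\langle\nu(q),y^*\rangle=\nu(y^*\circ q)$.

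For an invariant mean $\mu$ at $\bar x$, put $D_\mu f(v)=P\mu(q_f(\cdot\,;v))$. The identity
$$q_f(\cdot\,;v+w)=q_f(\cdot\,;v)\circ\tau_w+q_f(\cdot\,;w) \tag{3}$$
shows that $D_\mu f$ is additive. If $f$ is $k$-Lipschitz near $\bar x$, then $\|D_\mu f(v)\|\le k\|P\|\|v\|$. Thus $D_\mu f\in L(E,F)$.

Let $Jf(\bar x)$ be the set of all these $D_\mu f$. It is nonempty, bounded and convex, and (a) and (b) are immediate. Taking $\bar x=0$, any one $D_\mu$ is a projection as required in (S).

For (c), put $A=\nabla g(\bar z)$ and let $\mu$ be an invariant mean at $\bar z$. Its image $\nu$ under $(t,z)\mapsto(t,g(z))$ is a mean at $g(\bar z)$. Since $g(z+tv)=g(z)+tAv+o(t)$ and $f$ is Lipschitz, we have
$$\nu(q_f(\cdot\,;Av))=\mu(q_{f\circ g}(\cdot\,;v)).$$
For the same reason, the invariance of $\mu$ gives
$$\nu(q_f(\cdot\,;w)\circ\tau_{Av})=\nu(q_f(\cdot\,;w))\quad\text{for all }w\in E.$$
By the symmetry of the left side of (3), it follows that $\nu(q_f(\cdot\,;Av)\circ\tau_w)$ does not depend on $w$. Hence $D_{\tilde\nu}f\circ A=D_\mu(f\circ g)$. ∎

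*Remarks.* (1) Suppose $F$ is ordered as in [20] and $P$ is positive. If $(v,l)$ belongs to the Clarke tangent cone of the epigraph of $f$ at $(\bar x,f(\bar x))$, the distance from $l-q_f(t,x;v)$ to $F_+$ tends to zero. Thus $D_\mu f(v)\le l$, and $Jf(\bar x)$ is contained in Thibault's subdifferential.

(2) If $f$ is strictly compactly lipschitzian at $\bar x$, its quotients in a given direction approach a compact subset of $F$. Their means then belong to $F$, and no projection is needed.

## 3. FINITE SUM

**3.1. Theorem.** *For every Banach space $F$ and every $C\ge1$, the following assertions are equivalent:*

(i) *there is a projection from $F^{**}$ onto $F$ of norm at most $C$;*

(ii) *for every Banach space $E$ there is a projection from $\operatorname{Lip}_0(E,F)$ onto $L(E,F)$ of norm at most $C$.*

*Proof.* By Proposition 2.2, (i) implies (ii). Assume (ii). Put $\kappa=|F^{**}|$ and $W=\ell_\infty(\operatorname{Fin}(\kappa),F)$. Let $K_\xi$ be given by (1), and take $\Gamma$ and $B=\Gamma^\kappa$ as in Lemma 1.4.

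*The domain.* For a finitely supported real function $t$ on $B$, put
$$M_{b,\xi}(t)=\max\big\{\tfrac12(|t_c|+|t_{c'}|)\ \big|\ c\ne c',\ \Delta(b,c)=\Delta(b,c')=\xi\big\}.$$
Each $M_{b,\xi}$ is a seminorm, and
$$\|t\|=\sup_{b\in B}\Big(|t_b|+2\sum_{\xi<\kappa}M_{b,\xi}(t)\Big)$$
is a norm lying between the supremum norm and the $\ell_1$ norm. Let $E$ be the completion. Its unit vectors $e_b$ have norm one.

For every $\xi$-fork $\Phi$ and all signs $\varepsilon_c$,
$$\Big\|\sum_{c\in\Phi}\varepsilon_ce_c\Big\|\le3. \tag{4}$$
Indeed, for a given $b$, all members $c$ of $\Phi$ with at most one exception have the same value of $\Delta(b,c)$. Together they contribute at most $2$, and the exception contributes at most $1$.

*The mappings.* For $r\ge0$ let $A_b(t,r)$ be the finite set $\{\xi\mid M_{b,\xi}(t)>r\}$. For $x\in W$ define
$$f_{b,x}(t)=\int_0^{t_b}x\big(A_b(t,|r|)\big)\,dr.$$
The integrand is a step function. The set of $r\ge0$ with $A_b(t,r)\ne A_b(t',r)$ has measure at most
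$$\sum_\xi|M_{b,\xi}(t)-M_{b,\xi}(t')|\le\sum_\xi M_{b,\xi}(t-t').$$
Consequently
$$\|f_{b,x}(t)-f_{b,x}(t')\|\le\|x\|\Big(|t_b-t'_b|+2\sum_\xi M_{b,\xi}(t-t')\Big)\le\|x\|\,\|t-t'\|.$$
So $f_{b,x}$ extends to an element of $\operatorname{Lip}_0(E,F)$ of norm at most $\|x\|$, which depends linearly on $x$.

Let $\Pi$ be the projection given by (ii), and put
$$T_bx=(\Pi f_{b,x})(e_b).$$
Then $\|T_b\|\le C$. If $x$ is a constant $y$, the mapping $f_{b,y}(t)=t_by$ is linear, and therefore $T_by=y$.

*The estimate on forks.* Let $x\in K_\xi$ and let $\Phi$ be a $\xi$-fork. Suppose $b\in\Phi$ and two other members $c,c'$ of $\Phi$ satisfy $|t_c|,|t_{c'}|\ge|t_b|$. Then $\xi\in A_b(t,r)$ for all $r<|t_b|$, so $f_{b,x}(t)=0$.

Thus at each finitely supported $t$, at most two of the mappings $f_{b,x}$, $b\in\Phi$, are nonzero. An increment of
$$g_\varepsilon=\sum_{b\in\Phi}\varepsilon_bf_{b,x}$$
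therefore has at most four nonzero terms, and $g_\varepsilon$ has Lipschitz constant at most $4\|x\|$. Averaging over all signs, we obtain
$$\sum_{b\in\Phi}T_bx=2^{-|\Phi|}\sum_\varepsilon(\Pi g_\varepsilon)\Big(\sum_{c\in\Phi}\varepsilon_ce_c\Big).$$
By (4), this vector has norm at most $12C\|x\|$.

Lemma 1.4 gives a $T_b$ which vanishes on every $K_\xi$. It is a limit along $\operatorname{Fin}(\kappa)$ of norm at most $C$, and Proposition 1.2(i) completes the proof. ∎

## 4. COMPOSITION WITH A LINEAR MAPPING

The existence of a calculus implies (C). Indeed, let $j:E_0\to E$ be the inclusion and suppose $f\circ j$ is linear. Rules (a) and (c) give $f\circ j\in Jf(0)\circ j$.

Property (C) applies to one mapping at a time. We must therefore replace the family $(f_{b,x})$ of Section 3 by a single Lipschitz mapping. We shall construct the mapping first and let it determine the norm of its domain.

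**4.1. Definition.** Let $X$ be a vector space and let $f:X\to F$ be homogeneous, that is, $f(sw)=sf(w)$ for all real $s$. Suppose that
$$N_f(v)=\sup_{w\in X}\|f(w+v)-f(w)\|$$
is finite for every $v$. The triangle inequality and homogeneity show that $N_f$ is a seminorm. We denote by $E_f$ the completion of $X/\ker N_f$. The mapping $f$ induces a $1$-Lipschitz mapping on $E_f$, still denoted by $f$.

For a set $B$ and a Banach space $W$, let $c_{00}(B,W)$ be the space of finitely supported families $w=(w_b)_{b\in B}$ in $W$. Put $\|w\|_1=\sum_b\|w_b\|$, and let $x\otimes e_b$ be the family equal to $x$ at $b$ and to zero elsewhere.

**4.2. Lemma.** *Let $\lambda$ be an infinite cardinal, $B=\Gamma^\lambda$ and $W=\ell_\infty(\lambda,F)$. There is a homogeneous mapping $f:c_{00}(B,W)\to F$ such that:*

(i) *$N_f(v)\le5\|v\|_1$ for all $v$;*

(ii) *$f(w)=\sum_bw_b$ if every $w_b$ is constant;*

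(iii) *$N_f(\sum_{b\in\Phi}x\otimes e_b)\le2\|x\|$ if $\Phi$ is a $\xi$-fork and $x$ vanishes on $[\xi,\lambda)$.*

*Proof.* For a finite set $S\subset B$ and $b\in S$, put
$$h(b,S)=\max\{\Delta(b,c)\mid c\in S,\ c\ne b\},\qquad\max\varnothing=0.$$
Adding one point $c$ to $S$ changes $h(b,S)$ for at most one $b\in S$. For if it changed at both $b$ and $b'$, then $\Delta(b,c)$ and $\Delta(b',c)$ would both exceed $\Delta(b,b')$, contrary to (2).

Let $H_b(S)\in\ell_1(\lambda)$ be the unit mass at $h(b,S)$ if $b\in S$, and zero otherwise. Adding or removing one point at a time, we get
$$\sum_b\|H_b(S)-H_b(S')\|\le3\,|S\mathbin{\triangle}S'|. \tag{5}$$

For $w\in c_{00}(B,W)$ and $r>0$, put
$$m_b=\limsup_{\alpha\to\lambda}\|w_b(\alpha)\|,\qquad S_r=\{b\mid m_b>r\},\qquad\nu_b=\int_0^\infty H_b(S_r)\,dr.$$
Thus $\nu_b$ is a finitely supported positive measure on $\lambda$ of mass $m_b$. Put $u_b=0$ if $m_b=0$, and otherwise
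$$u_b(\alpha)=\frac{w_b(\alpha)}{\max\{m_b,\|w_b(\alpha)\|\}}.$$
Then $\|u_b\|\le1$. Define
$$f(w)=\sum_b\int u_b\,d\nu_b.$$
Replacing $w$ by $sw$ multiplies $\nu_b$ by $|s|$ and $u_b$ by the sign of $s$, so $f$ is homogeneous. Assertion (ii) is clear.

Let primes denote the objects attached to a second point $w'$. Integrating (5) gives
$$\sum_b\|\nu_b-\nu'_b\|\le3\sum_b|m_b-m'_b|\le3\|w-w'\|_1. \tag{6}$$
We also have
$$\min\{m_b,m'_b\}\,\|u_b-u'_b\|\le2\|w_b-w'_b\|. \tag{7}$$
To see this when both masses are positive, let $a,a'$ be the denominators of $u_b(\alpha),u'_b(\alpha)$. Then $|a-a'|\le\|w_b-w'_b\|$ and
$$a\,\|u_b(\alpha)-u'_b(\alpha)\|\le\|w_b(\alpha)-w'_b(\alpha)\|+|a-a'|.$$

Integrating $u_b-u'_b$ against whichever of $\nu_b,\nu'_b$ has smaller mass, we obtain from (7)
$$\Big\|\int u_b\,d\nu_b-\int u'_b\,d\nu'_b\Big\|\le2\|w_b-w'_b\|+\|\nu_b-\nu'_b\|.$$
Together with (6) this proves (i).

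For (iii), let $w'=w+\sum_{b\in\Phi}x\otimes e_b$ with $\Phi$ nonempty. Since $x$ is eventually zero, $m'_b=m_b$ and $\nu'_b=\nu_b$ for all $b$. Choose $c\in\Phi$ with $m_c$ largest. If $b\in\Phi\setminus\{c\}$ and $b\in S_r$, then $c\in S_r$, so $h(b,S_r)\ge\xi$. Hence $\nu_b$ is carried by $[\xi,\lambda)$, where $u_b=u'_b$. Only the term of index $c$ can change, and by (7) it changes by at most $2\|x\|$. ∎

**4.3. Proposition.** *If $F$ has property* (C), *there is a limit along every infinite cardinal, and along $\operatorname{Fin}(\aleph_n)$ for every integer $n\ge0$.*

*Proof.* Take $f$ from Lemma 4.2, with $\Gamma$ as large as Lemma 1.4 requires. Let $E_0$ be the closure in $E_f$ of the image of the families all of whose entries are constant. By 4.2(ii) and continuity, $f$ is linear on $E_0$. Let $U\in L(E_f,F)$ agree with $f$ on $E_0$, and put $T_bx=U(x\otimes e_b)$.

Each $T_b$ is continuous and fixes the constants. If $x$ vanishes on $[\xi,\lambda)$, then by 4.2(iii) the sum of the $T_bx$ over any $\xi$-fork has norm at most $2\|U\|\|x\|$. By Lemma 1.4, some $T_b$ is a limit along $\lambda$. Denote it by $\Lambda_\lambda$.

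For the second assertion we use induction on $n$. Applying $\Lambda_{\aleph_0}$ to the sequence $(x(\{0,\dots,k\}))_k$ gives a limit along $\operatorname{Fin}(\aleph_0)$. Suppose there is a limit along $\operatorname{Fin}(\aleph_n)$. Bijections transfer it to limits $\Lambda^\alpha$ along $\operatorname{Fin}(\alpha)$, all of the same norm, for $\aleph_n\le\alpha<\aleph_{n+1}$. Put $\Lambda^\alpha=0$ for smaller $\alpha$. Then
$$x\mapsto\Lambda_{\aleph_{n+1}}\Big(\big(\Lambda^\alpha(x|_{\operatorname{Fin}(\alpha)})\big)_\alpha\Big)$$
is a limit along $\operatorname{Fin}(\aleph_{n+1})$. ∎

The norms may grow with $n$, so this induction does not pass through $\aleph_\omega$. To go further we use a single limit along a much larger cardinal.

**4.4. Definition.** Let $\lambda$ be a regular uncountable cardinal. The principle $\square(\lambda)$ asserts that there are closed unbounded sets $C_\alpha\subset\alpha$, for the limit ordinals $\alpha<\lambda$, such that:

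(a) $C_\alpha\cap\eta=C_\eta$ whenever $\eta<\alpha$ is a limit point of $C_\alpha$;

(b) no closed unbounded set $C\subset\lambda$ satisfies $C\cap\eta=C_\eta$ at all its limit points $\eta<\lambda$.

By Jensen's square and covering theorems, if $0^\sharp$ does not exist, and in particular if $V=L$, then $\square(\mu^+)$ holds for every singular cardinal $\mu$ (see [9, 10]).

Given such sets, put $C_{\alpha+1}=\{\alpha\}$. Define integers $\rho_\alpha(a)$, for $a\le\alpha<\lambda$, recursively by
$$\rho_\alpha(\alpha)=0,\qquad\rho_\alpha(a)=1+\rho_{c}(a)\quad\text{for }a<\alpha,\text{ where }c=\min(C_\alpha\setminus a).$$
This is Todorcevic's number of steps function [21]. We include proofs of the two known properties that we need.

**4.5. Lemma.** *Let $\delta\le\alpha<\lambda$.*

(i) *The interval $[0,\delta)$ has a finite partition into intervals on each of which $\rho_\alpha-\rho_\delta$ is constant.*

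(ii) *If $\delta$ is a limit ordinal, then $\rho_\alpha\ge\rho_\delta$ on a nonempty final segment of $[0,\delta)$. The inequality can be taken strict unless $\delta=\alpha$ or $\delta$ is a limit point of $C_\alpha$.*

*Proof.* We use induction on $\alpha$, and may assume $\delta<\alpha$. By 4.4(a), $\rho_\alpha=\rho_\eta$ on $[0,\eta)$ whenever $\eta<\alpha$ is a limit point of $C_\alpha$.

(i) Let $\eta$ be the largest limit point of $C_\alpha$ not exceeding $\delta$, or $0$ if there is none. The set $C_\alpha\cap[\eta,\delta)$ is finite. Hence $[\eta,\delta)$ splits into finitely many intervals on each of which $\rho_\alpha=1+\rho_c$ for a fixed $c<\alpha$. On $[0,\eta)$ we have $\rho_\alpha=\rho_\eta$. Apply the induction hypothesis to the pairs $\{\eta,\delta\}$ and $\{c,\delta\}$, treating each of the points $c<\delta$ as a separate interval.

(ii) If $\delta$ is a limit point of $C_\alpha$, equality holds. Otherwise let $c=\min(C_\alpha\setminus\delta)$. For all sufficiently large $a<\delta$,
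$$\rho_\alpha(a)=1+\rho_c(a)\ge1+\rho_\delta(a).\qquad∎$$

The next proposition is an operator-valued counterpart of the fact that square principles force uniform ultrafilters to be regular (see Donder [5]).

**4.6. Proposition.** *Let $\kappa\ge|F|$, and suppose $\square(\lambda)$ holds for a regular cardinal $\lambda>\kappa^+$. If $\Lambda$ is a limit along $\lambda$, there is a limit along $\operatorname{Fin}(\kappa)$ of norm at most $\|\Lambda\|$.*

*Proof.* Call $Y\subset\lambda$ *null* if $\Lambda x=0$ for every $x$ vanishing outside $Y$. The null sets form an ideal containing the bounded sets.

A disjoint family of non-null sets has at most $\kappa$ members. Indeed, each member carries some $x$ with $\|x\|\le1$ and $\Lambda x\ne0$. A finite sum of these $x$ still has norm at most one, so a given value $y=\Lambda x$ occurs at most $\|\Lambda\|/\|y\|$ times.

For $\beta<\gamma<\lambda$ and $\psi:[\beta,\gamma)\to\mathbb Z$, put
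$$Y(\psi)=\{\alpha\in[\gamma,\lambda)\mid\rho_\alpha(a)-\rho_\alpha(\beta)=\psi(a)\text{ for all }a\in[\beta,\gamma)\}.$$

*Claim. For every $\beta<\lambda$ there is $\gamma\in(\beta,\lambda)$ such that $Y(\psi)$ is null for every $\psi:[\beta,\gamma)\to\mathbb Z$.*

Suppose this fails for some $\beta$. Let $\mathcal T_\gamma$ be the set of functions $\psi$ on $[\beta,\gamma)$ for which $Y(\psi)$ is not null. Each $\mathcal T_\gamma$ is nonempty, and it has at most $\kappa$ members because the corresponding sets $Y(\psi)$ are disjoint. Restriction maps $\mathcal T_{\gamma'}$ into $\mathcal T_\gamma$ when $\beta<\gamma<\gamma'$.

For each $\gamma\in(\beta,\lambda)$ of cofinality $\kappa^+$, choose $\psi_\gamma\in\mathcal T_\gamma$. There are $\sigma_\gamma\in(\beta,\gamma)$ and $n_\gamma\in\mathbb Z$ such that:

- distinct members of $\mathcal T_\gamma$ already differ on $[\beta,\sigma_\gamma)$;
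- $\rho_\gamma=\psi_\gamma+n_\gamma$ on $[\sigma_\gamma,\gamma)$.

The first condition can be met because $|\mathcal T_\gamma|\le\kappa<\operatorname{cf}\gamma$. The second follows from Lemma 4.5(i), applied to $\gamma$ and any $\alpha\in Y(\psi_\gamma)$.

These ordinals $\gamma$ form a stationary subset of $\lambda$. By Fodor's lemma, $\sigma_\gamma$ has a constant value $\sigma$ on a stationary set. Since $|\mathcal T_\sigma|\le\kappa$, that set has an unbounded subset $S$ on which $n_\gamma$ and $\psi_\gamma|_{[\beta,\sigma)}$ are constant too.

Let $\gamma<\gamma'$ belong to $S$. The restriction of $\psi_{\gamma'}$ to $[\beta,\gamma)$ lies in $\mathcal T_\gamma$ and agrees with $\psi_\gamma$ below $\sigma$, so it equals $\psi_\gamma$. Therefore $\rho_{\gamma'}=\rho_\gamma$ on $[\sigma,\gamma)$. By Lemma 4.5(ii), $\gamma$ is a limit point of $C_{\gamma'}$, and so $C_{\gamma'}\cap\gamma=C_\gamma$. The set $\bigcup_{\gamma\in S}C_\gamma$ then contradicts 4.4(b). This proves the claim.

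Since $\lambda$ is regular, repeated use of the claim gives pairwise disjoint intervals $G_\xi$, $\xi<\kappa$, all below some $\delta<\lambda$, such that $Y(\psi)$ is null whenever the domain of $\psi$ is one of the $G_\xi$. Put $A(\alpha)=\varnothing$ for $\alpha<\delta$, and
$$A(\alpha)=\{\xi<\kappa\mid\rho_\alpha-\rho_\delta\text{ is not constant on }G_\xi\}\quad\text{for }\alpha\ge\delta.$$
By Lemma 4.5(i) each $A(\alpha)$ is finite. For fixed $\xi$, the set $\{\alpha\mid\xi\notin A(\alpha)\}$ is contained in $[0,\delta)\cup Y(\psi)$, where $\psi=\rho_\delta|_{G_\xi}-\rho_\delta(\min G_\xi)$. It is therefore null.

Thus $x\mapsto\Lambda(x\circ A)$ fixes the constants and vanishes on each space (1). It is the required limit. ∎

We can now state the result on compositions.

**4.7. Theorem.** *Let $F$ be a Banach space, and suppose that one of the following conditions holds:*

(a) *$\operatorname{dens}F^{**}<\aleph_\omega$;*

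(b) *$F$ has the bounded approximation property and $\operatorname{dens}F<\aleph_\omega$;*

(c) *$F$ is a Banach lattice with no subspace isomorphic to $\ell_\infty$;*

(d) *$\square(\lambda)$ holds for some regular cardinal $\lambda>|F^{**}|^+$.*

*Then the following assertions are equivalent:*

(i) *$F$ is complemented in $F^{**}$;*

(ii) *there is a calculus with values in $F$;*

(iii) *$F$ has property* (C).

*In particular, if $0^\sharp$ does not exist, they are equivalent for every Banach space.*

*Proof.* We have seen, without any of (a)–(d), that (i) implies (ii) and that (ii) implies (iii). Assume (iii).

In cases (a) and (b), apply Propositions 4.3 and 1.2. In case (d), apply Propositions 4.3, 4.6 and 1.2(i), with $\kappa=|F^{**}|$.

In case (c), let $\Lambda$ be a limit along $\aleph_0$. If a sequence $(y_k)$ in $F$ were equivalent to the unit vector basis of $c_0$, then
$$(a_k)\mapsto\Lambda\Big(\Big(\sum_{k\le n}a_ky_k\Big)_n\Big)$$
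would be an operator from $\ell_\infty$ into $F$ which is not weakly compact. By Rosenthal's theorem [18], such an operator is an isomorphism on a copy of $\ell_\infty$, which is excluded. So $F$ contains no copy of $c_0$. A Banach lattice with this property is a projection band in its bidual [14, Theorem 1.c.4]. ∎

*Remark.* Case (c) includes all separable Banach lattices. Case (a) includes all separable Banach spaces if $2^{2^{\aleph_0}}<\aleph_\omega$.

## 5. RETRACTIONS

The best known consequence of (C) is that $F$ is complemented in every Banach space of which it is a Lipschitz retract. For separable spaces with the bounded approximation property, this consequence already has a converse.

**5.1. Theorem.** *Let $F$ be separable and have the bounded approximation property. There is a Banach space $E$ containing $F$ isometrically, with a $1$-Lipschitz retraction from $E$ onto $F$, such that $F$ is complemented in $E$ if and only if it is complemented in $F^{**}$.*

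*Proof.* Take finite rank operators $R_n$, $n\ge0$, of norm at most $M$ and converging pointwise to the identity of $F$. Put $S(n)=R_n^{**}\in L(F^{**},F)$ and interpolate affinely. This gives a $2M$-Lipschitz function $S$ on $[0,\infty)$, with $\|S(\tau)\|\le M$ and $S(\tau)y\to y$ for $y\in F$ as $\tau\to\infty$.

Choose $\Gamma$ with $|\Gamma|>|L(F^{**},F)|$. For $n\ge1$ let $X_n$ be a copy of $c_{00}(\Gamma,F^{**})$, and define a homogeneous mapping on $X_n$ by
$$f_n(w)=\sum_{w_b\ne0}S(\tau_b(w))\,w_b,\qquad\tau_b(w)=\frac1n\log\frac{\|w\|_1}{\|w_b\|}.$$
Along a line $z=w+sv$ this mapping is continuous. Outside finitely many values of $s$ it is locally Lipschitz with locally finite-dimensional range, and hence differentiable almost everywhere. Where $z_b\ne0$ we have, for almost every $s$,
$$\Big|\frac d{ds}\tau_b(z)\Big|\le\frac1n\Big(\frac{\|v\|_1}{\|z\|_1}+\frac{\|v_b\|}{\|z_b\|}\Big).$$
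Multiplying by $2M\|z_b\|$ and summing gives
$$\Big\|\frac d{ds}f_n(z)-\sum_{v_b\ne0}S(\tau_b(z))\,v_b\Big\|\le\frac{4M}n\|v\|_1. \tag{8}$$
In particular $N_{f_n}(v)\le5M\|v\|_1$.

Let $y\in F$, let $\Phi\subset\Gamma$ have $p$ elements, and put $v=p^{-1}\sum_{b\in\Phi}y\otimes e_b$. At any point $z$, at most $e^{n\tau}$ indices satisfy $\tau_b(z)\le\tau$. Since $S(\tau)y\to y$, integration of (8) yields
$$\sup_w\|f_n(w+v)-f_n(w)-y\|\le\frac{4M}n\|y\|+\varepsilon_p, \tag{9}$$
where $\varepsilon_p\to0$ as $p\to\infty$, for fixed $n$ and $y$.

On the algebraic direct sum $F\oplus\bigoplus_nX_n$ define
$$r(y,(w^n)_n)=y+\sum_nf_n(w^n),$$
and let $E=E_r$. We have $N_r(y)=\|y\|$ for $y\in F$, so $r$ is a $1$-Lipschitz retraction from $E$ onto $F$. If $F$ is complemented in $F^{**}$, it has property (C) and is therefore complemented in $E$.

Conversely, let $Q$ be a projection from $E$ onto $F$, and fix $n>4M\|Q\|$. Using the summand $X_n$, define $T_b\in L(F^{**},F)$ by $T_bx=Q(x\otimes e_b)$. By the choice of $\Gamma$, infinitely many $T_b$ equal one operator $T$. Take $\Phi$ among the corresponding indices, so that $Qv=Ty$. The left side of (9) is $N_r(v-y)$. Letting $p\to\infty$, we obtain
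$$\|Ty-y\|\le\frac{4M\|Q\|}n\|y\|\quad\text{for all }y\in F.$$
Hence $T|_F$ is invertible, and $(T|_F)^{-1}T$ is a projection from $F^{**}$ onto $F$. ∎
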